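# Optimal Voting in Euclidean Space: Rankings Suffice When Alternatives Are Dense

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings hide the intensity of preferences, so in general no voting rule can guarantee near-optimal social welfare. We show that this changes for Euclidean preferences in dimension $d\ge2$ when alternatives are plentiful. Scale the electorate to diameter 1, and suppose every point within distance 10 of a voter is within $\delta$ of an alternative. We give a deterministic polynomial-time rule whose winner minimizes the average distance to the voters up to $O(\delta)$. The rule is told $\delta$, but no positions and not the dimension. The voters are arbitrary, and the order $\delta$ is optimal. For power means of utilities linear in distance there is a sharp threshold: the best worst-case loss is $\Theta(\delta)$ for each $p\ge1$ and bounded away from zero for each $p<1$. Three well-separated voters restore $O(\delta)$ for all $p$. Every positional scoring rule has constant worst-case utilitarian loss. Finally, if alternatives are drawn from an unknown density, bounded above and below, on a convex body, some rule has vanishing utilitarian loss against arbitrary voters in that body.

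## 1 Introduction

The optimization view of voting judges a rule by the welfare of its winner. Armstrong and Mattei [1] show that, for independent voters with neutral utilities, a positional scoring rule (PSR) asymptotically maximizes expected power mean welfare. Their experiments behave differently on Euclidean preferences, and they ask which social choice function maximizes welfare on that domain.

We answer the worst-case form of this question for elections with many alternatives. The rule sees only the rankings. The alternatives may be spread very unevenly, so the position of an alternative on a ballot says little about its distance. There may be only three voters, so no averaging over voters is available. Nevertheless, the way different rankings interlock reveals enough cardinal information to find a nearly optimal winner.

*Contribution.* Our main results assume that the alternatives are $\delta$-dense in a region extending ten diameters beyond the electorate. We then determine the order of the optimal worst-case loss for every power mean (Table 1). Utilitarian welfare is the most inequality-averse power mean whose loss can be made to vanish on all electorates. For smaller $p$, the only obstacle is an electorate concentrated near two points. No PSR has vanishing utilitarian loss. We also show that for random alternatives on a convex body, such as a cube, utilitarian loss can be made to vanish with no margin around the electorate. That result comes without a rate.

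| Welfare function | Optimal loss, all electorates | Three voters pairwise $\beta$ apart |
|---|---|---|
| $p<1$ (including Nash and egalitarian) | $\Theta(1)$ | $O(\delta/\beta)$ |
| $p=1$ (utilitarian) | $\Theta(\delta)$ | $O(\delta)$ |
| $p>1$ | $\Theta(\delta)$ | $O(\delta)$ |

**Table 1.** Worst-case loss as $\delta\to0$ under assumptions A1 and A2 of Section 3.

## 2 Related Work

*Average Case Analysis.* Optimal rules for independent, neutral utilities are studied in [1, 2, 3]. Cheng, Dughmi and Kempe [4] draw alternatives from the distribution of voters in a metric space, and study which PSRs have constant expected distortion. We place no distribution on the voters.

*Worst Case Analysis.* Metric distortion is the worst ratio between the winner's total distance and the optimum. For deterministic rules the best ratio is 3, and the lower bound holds on a line [5, 6]. Randomized rules cannot beat 2 [7]. In general metrics, deterministic rules cannot beat 2 even if every voter coincides with an alternative [6]. If the alternatives' positions are public, as in [8], first choices locate the voters and our problem is trivial. Here all positions are hidden.

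*Recovering Geometry from Rankings.* Locating both voters and alternatives from rankings is Coombs's unfolding problem [9]. Arias-Castro, Berenfeld and Kane [10] prove uniqueness when voters and alternatives fill a common open set, and note the absence of error rates. Theorem 3 gives a rate for distances with as few as three voters. Consistency and rates for comparisons within a single dense point set appear in [11, 12, 13].

Our measurement of distances between voters adapts the light clock of Marzke and Wheeler [14], with inclusion of balls in place of light signals. The clock is read as a Poincaré rotation number. Measuring by repeated equal steps is also classical in measurement theory [15].

## 3 Model

There are $n$ voters at points $x_i\in\mathbb R^d$, $d\ge2$, and a set $A$ of $m$ alternatives, also located in $\mathbb R^d$. Write $r_i(a)=\|x_i-a\|$ and $d_{ij}=\|x_i-x_j\|$. Each voter ranks alternatives by increasing distance, breaking ties arbitrarily. We write $a\succeq_i a'$ if $i$ ranks $a$ at least as high as $a'$, and $\mathrm{top}(i)$ for her first choice.

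An election is *$\delta$-rich*, for $0<\delta\le1$, if the following hold.

- **A1.** $\max_{i,j}d_{ij}=1$. This fixes the unit of length.
- **A2.** Every point within distance 10 of a voter is at distance less than $\delta$ from some alternative.

The *separation* of the electorate is
$$\beta=\max_{i,j,k}\min\{d_{ij},d_{jk},d_{ik}\}.$$

### 3.1 Voting Rules

A rule maps the rankings to a winner, possibly at random. It may depend on $\delta$ and on the welfare parameters below. A PSR has, for each $m$, scores $s_1\ge\dots\ge s_m$. It elects an alternative with the highest total score, breaking ties uniformly at random.

### 3.2 Social Welfare

As in the Euclidean model of [1], utility is linear in distance: $u_i(a)=1-r_i(a)/D$. Here $D\ge20$ is a fixed number exceeding every $r_i(a)$. For $p\in[-\infty,\infty]$ let
$$W_p(a)=\Big(\frac1n\sum_iu_i(a)^p\Big)^{1/p},$$
with the usual limits at $0$ and $\pm\infty$. The *loss* of $a$, in units of distance, is
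$$L_p(a)=D\Big(\max_{a'\in A}W_p(a')-W_p(a)\Big).$$
Thus $L_1$ is the excess average distance, and does not depend on $D$. For randomized rules we take the expected loss.

Unless stated otherwise, implied constants are absolute. Power means are monotone and homogeneous, which gives the following fact.

**(L)** If all distances lie in $[0,5]$ and each changes by at most $\eta$, then $DW_p$ changes by $O(\eta)$.

## 4 Optimal Deterministic Rules

**Theorem 1.** *There is a deterministic polynomial-time rule, depending only on $\delta$, whose winner has $L_1=O(\delta)$ in every $\delta$-rich election.*

In particular, if the optimal average distance is bounded below, the distortion is $1+O(\delta)$.

Any first choice has loss at most 2, so we may assume that $\delta$ is below a small absolute constant. A2 forces $m\ge1/\delta$, so time polynomial in $1/\delta$ is polynomial in the input.

### 4.1 Measuring with Rankings

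A *mark* of voter $i$ is an alternative $a$ together with a sign. Its *value* is $\pm r_i(a)$. The rule does not know the value, but it can negate a mark and compare two marks of the same voter. It can also move marks between voters.

**Lemma 2.** *Given a mark of $i$ with value $v\in[-9,9]$, a voter $j$ and a sign, one can compute a mark of $j$ whose value is within $2\delta$ of $v\pm d_{ij}$.*

*Proof.* By negation, assume $v=r_i(a)\ge0$.

To add $d_{ij}$, take $j$'s least preferred alternative in $\{a':a'\succeq_ia\}$. Its distance from $x_j$ is at most $v+d_{ij}$. If $v\ge\delta$, consider the point at distance $v-\delta$ from $x_i$, directly away from $x_j$. The alternative that A2 supplies near this point belongs to the set, and has distance at least $v+d_{ij}-2\delta$ from $x_j$. If $v<\delta$, then $a$ itself has this property.

To subtract $d_{ij}$, distinguish two cases.

- If $\mathrm{top}(j)\succeq_ia$, then $v+\delta>d_{ij}$. Take $j$'s favourite in $\{a':a\succeq_ia'\}$, with positive sign. Its distance from $x_j$ is at least $v-d_{ij}$. Applying A2 at distance $v+\delta$ along the ray from $x_i$ through $x_j$ bounds it above by $v-d_{ij}+2\delta$.
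- Otherwise $v-\delta<d_{ij}$. Take $j$'s favourite in $\{a':a'\succeq_ia\}$, with negative sign. Its distance from $x_j$ is at least $d_{ij}-v$. Applying A2 at distance $v-\delta$ along that ray, or using $a$ if $v<\delta$, bounds it above by $d_{ij}-v+2\delta$. ∎

**Theorem 3.** *For a sufficiently large absolute constant $K$, the following can be estimated in polynomial time from $\delta$ and the rankings of a $\delta$-rich election:*

*(a) every $d_{ij}$, with error $O(\delta)$;*

*(b) if $\beta\ge K\delta$, the value of any mark that lies in $[-7,7]$, with error $O(\delta/\beta)$;*

*(c) if $\beta\ge K\delta$, the difference between two marks of one voter with values $v,v'\in[-4,4]$, with error $O(\delta+\delta|v'-v|/\beta)$.*

*The implied constants do not depend on $K$.*

*Proof of (a).* Fix a voter $o$, and let $o'$ be the voter whose first choice $o$ ranks lowest. Then $u=d_{oo'}\ge\frac12-2\delta$. Moving a mark along $o\to o'\to o$ adds or subtracts $2u$, up to $O(\delta)$. Starting from $\mathrm{top}(o)$, this gives a threshold mark of value $2u+O(\delta)$.

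Moving a mark along $o\to i\to j\to o$ adds $\lambda_{ij}=d_{oi}+d_{ij}+d_{jo}\le3$, up to $6\delta$. Start from $\mathrm{top}(o)$ and perform $N=\lceil1/(10\delta)\rceil$ rounds. In each round add $\lambda_{ij}$, then subtract $2u$ as long as the mark exceeds the threshold. All values stay in $[-2,6]$, and each round has $O(1)$ steps.

If there are $k$ subtractions in total, then $N\lambda_{ij}-2uk=O(1+N\delta)$. Hence $2k/N=\lambda_{ij}/u+O(\delta)$. Since
$$d_{ij}=\lambda_{ij}-\tfrac12(\lambda_{ii}+\lambda_{jj}),$$
we obtain every $d_{ij}/u$ within $O(\delta)$. By A1, dividing by the largest estimate removes $u$. ∎

Parts (b) and (c) are proved in Appendix A. Moving marks only counts whole steps. To measure a fraction of a step, we use three voters to magnify the remainder, reduce it by whole steps again, and repeat. Decoding this process contracts errors, so they do not accumulate.

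### 4.2 Optimizing Utilitarian Welfare

Part (b) deteriorates when the voters form two tight clusters. The next proof avoids this by expressing the welfare of good alternatives through differences of average size $O(\beta)$, where part (c) is accurate.

*Proof of Theorem 1.* Let voters 1 and 2 have the largest estimated distance, and put $\ell=d_{12}=1-O(\delta)$. Assign each voter to the nearer of them, according to the estimates. By the definition of $\beta$, each voter is within $O(\beta+\delta)$ of her group's leader. Let $a^\circ$ be the first choice of the leader of the larger group.

Construct a mark of voter 1 with value $2\ell+O(\delta)$. Let $A_0$ consist of the alternatives she ranks at least as high as this mark. On $A_0$ all distances to voters are at most $3+O(\delta)$. The set $A_0$ contains every alternative within $\delta$ of the voters' convex hull. Projecting a point onto that hull increases no voter's distance. So by A2 and (L), for every $p$ some member of $A_0$ has loss $O(\delta)$.

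Choose an involution $\pi$ that matches each voter in the smaller group with one in the larger group and fixes the others. Define
$$X_i(a)=r_i(a)+r_{\pi(i)}(a)-d_{i\pi(i)}\ge0,\qquad Y(a)=\frac1n\sum_iX_i(a).$$
The average distance to $a$ is $Y(a)/2$ plus a constant. Every pair $\{i,\pi(i)\}$ includes a voter within $O(\beta+\delta)$ of $a^\circ$. The triangle inequality gives $Y(a^\circ)=O(\beta+\delta)$, and hence $L_1(a^\circ)=O(\beta+\delta)$.

By Theorem 3(a), the rule can certify either $\beta\le2K\delta$ or $\beta\ge K\delta$. In the first case it elects $a^\circ$.

In the second case let $a\in A_0$. By Lemma 2, $X_i(a)$ is within $2\delta$ of the difference between two marks of $i$, with values $r_i(a)$ and approximately $d_{i\pi(i)}-r_{\pi(i)}(a)$. Theorem 3(c) gives an estimate $\hat Y$ with
$$|\hat Y(a)-Y(a)|\le C\delta\,(1+Y(a)/\beta).$$
Elect the minimizer $\hat a$ of $\hat Y$ on $A_0$, and let $a^*$ minimize $Y$ there. Then
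$$(1-C\delta/\beta)\,Y(\hat a)\le(1+C\delta/\beta)\,Y(a^*)+2C\delta .$$
Take $K\ge2C$. Since $Y(a^*)\le Y(a^\circ)=O(\beta)$, we get $Y(\hat a)\le Y(a^*)+O(\delta)$. ∎

### 4.3 Optimizing Other Power Means

**Theorem 4.** *On $\delta$-rich elections:*

*(a) for every $p\in[-\infty,\infty]$, some deterministic rule has $L_p=O(\delta/\beta)$ whenever $\beta>0$;*

*(b) for every $p\in(1,\infty]$, some deterministic rule has $L_p=O(\delta)$ on all electorates, with a constant depending on $p$ and $D$.*

*Proof.* We keep the notation of the last proof.

(a) If the rule certifies $\beta\le2K\delta$, any first choice suffices. Otherwise estimate all distances to $A_0$ by Theorem 3(b), clip them to $[0,5]$, and maximize the estimated welfare over $A_0$. Then apply (L).

(b) For $p=\infty$ any first choice suffices. For finite $p$, let $w$ be the share of voter 1's group, and put
$$Q(t_1,t_2)=w(1-t_1/D)^p+(1-w)(1-t_2/D)^p.$$
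On $A_0$ we have $W_p(a)^p=Q(r_1(a),r_2(a))+O(\beta+\delta)$.

Write $(r_1,r_2)=(t+g,\ell-t+g)$, where $0\le t\le\ell$ and $g\ge0$. Uniformly in $w$, the function $Q$ decreases in $g$ at a rate bounded below, and $Q(t,\ell-t)$ is strongly convex in $t$. So for some $c=c(p,D)>0$,
$$Q(r_1,r_2)\le\max\{Q(0,\ell),Q(\ell,0)\}-c\min\{r_1,r_2\}.$$
The maximum on the right is the value at the leader of the larger group. Hence $L_p(a^\circ)=O(\beta+\delta)$, which settles the case $\beta\le2K\delta$.

If $\beta\ge K\delta$, the inequality shows that the best member of $A_0$ is within $O(\beta)$ of a leader. Estimate $r_j(a)-r_j(\mathrm{top}(j))$ for $j=1,2$ by Theorem 3(c). This yields a shortlist containing that best member, in which every $a$ is within $O(\beta)$ of an identified leader $j$.

For such $a$, we have $r_i(a)-r_i(\mathrm{top}(j))=O(\beta)$ and $r_i(\mathrm{top}(j))=d_{ij}+O(\delta)$. Parts (a) and (c) of Theorem 3 therefore give every $r_i(a)$ within $O(\delta)$. Maximize the estimated welfare over the shortlist. ∎

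## 5 Limits of Optimization

**Theorem 5.** *Fix $d\ge2$, $p$ and $D$. There is $c>0$ such that, for all small $\delta$, every randomized rule has on some $\delta$-rich election a loss of at least*

*(a) $c\delta$ if $p\ge1$;*

*(b) $c$ if $p<1$.*

*Proof.* (a) We place the usual two-alternative example [5, 7] at scale $\eta=\delta/10$. On the first coordinate axis, put $N$ voters at $0$, $N$ voters at $\eta$, and one distant voter at $\eta-1$. Two alternatives $(a,a')$ lie at $(0,3\eta/2)$ in one election and at $(-\eta/2,\eta)$ in the other.

The other alternatives are the same in both elections. Choose them to satisfy A2, with no distance from the distant voter lying within $4\eta$ of $0$ or of $1$. They are then at least $3\eta$ from both groups, and the two elections have identical rankings.

In the first election the two groups are at distances $(0,\eta)$ from $a$ and $(3\eta/2,\eta/2)$ from $a'$. So as $N\to\infty$, every alternative except $a$ has loss at least $\eta/2-O_p(\eta^2)$. In the second election the same holds for every alternative except $a'$. Any rule errs with probability at least $1/2$ in one of them.

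(b) Take two voters at distance 1. Their midpoint uniquely maximizes $W_p$. The increasing functions
$$f(r)=r+\tfrac14\sin\pi r,\qquad g(r)=r-\tfrac14\sin\pi r$$
satisfy $f(r)+g(1-r)=1$, $g(r+1)=f(r)+1$ and $f(r+1)=g(r)+1$. Hence $(f,g)$ maps the region $|r_1-r_2|\le1\le r_1+r_2$ of possible distance pairs onto itself, and preserves its boundary.

Apply $(f,g)$ to a point's two distances, keeping its direction from the axis through the voters. This defines a homeomorphism $H$ of the compact set $R$ of points within 10 of a voter. It preserves both voters' rankings and moves the midpoint.

Choose a finite $A\subset R$ such that both $A$ and $H(A)$ satisfy A2 and contain the midpoint. The two elections have the same rankings. The sum of the losses of $x$ and $H(x)$, relative to the midpoint, is continuous and positive on $R$. It is therefore bounded below independently of $\delta$. ∎

**Theorem 6.** *Fix $d\ge2$. There is $c>0$ such that, for every $\delta$ and every PSR, some $\delta$-rich election has $L_1\ge c$.*

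*Proof.* Take a unit equilateral triangle $XYZ$ with centre $O$. Choose $k$ distinct alternatives, including $X,Y,Z,O$, that are $\delta$-dense in the set of points within 10 of a vertex. Add a block of $k$ alternatives at distance $1/2$ beyond $Y$ on the ray $OY$. Similarly add a block of $2k$ beyond $Z$. Thus $m=4k$.

Suppose $s_1=s_{2k+1}$. Put two voters at $X$ and one at $Y$, or the reverse. Each voter gives the top score to more than half of the alternatives. In both elections the winners are therefore the alternatives with top score from both locations. The two average distances of any alternative sum to at least 1, while each optimum is $1/3$. One election has loss at least $1/6$.

Now suppose $s_1>s_{2k+1}$. Put $N$, $N$ and $N+1$ voters at $X$, $Y$ and $Z$. The alternative $Z$ scores at least
$$Ns_k+Ns_{2k}+(N+1)s_1.$$
An alternative within $0.05$ of $O$ is ranked behind the nearby block at $Y$ and at $Z$. It scores at most
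$$Ns_1+Ns_{k+1}+(N+1)s_{2k+1},$$
which is strictly less. So the winner is at least $0.05$ from $O$, the unique minimizer of the sum of distances to the vertices. For a large fixed $N$, the loss is at least a constant. ∎

## 6 Relaxing the Richness Assumption

A2 requires alternatives well outside the electorate. In the cube model of [1], voters and alternatives share one region. Vanishing utilitarian loss is still possible there, even if the voters are placed after the alternatives are drawn. In this section we drop A1 and A2.

**Theorem 7.** *Fix a convex body $\Omega\subset\mathbb R^d$ and $\Lambda\ge1$. There are a deterministic rule and $\varepsilon_m\to0$ with the following property. Draw $m$ alternatives independently from any distribution whose density, relative to the uniform distribution on $\Omega$, lies in $[1/\Lambda,\Lambda]$. With probability tending to 1, the rule has $L_1\le\varepsilon_m$ for every finite electorate in $\Omega$.*

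The proof, in Appendix B, shows that three non-collinear voters' rankings of their own triangle determine its shape and their distances to its points, up to a common scale.

## 7 Discussion

For independent neutral voters, it is asymptotically enough to count how often each alternative takes each position [1]. For Euclidean voters and dense alternatives, every scoring rule leaves a constant utilitarian loss in the worst case. Comparing the voters' upper contour sets with one another reduces that loss to the resolution of the alternatives. Two directions remain open.

*Weaker Richness.* A2 needs a number of alternatives exponential in $d$. Theorem 7 removes the margin, but gives neither a rate nor an efficient algorithm. We do not know whether density in the voters' convex hull alone permits loss $O(\delta)$.

*The Average Case.* Our lower bounds use adversarial electorates. They do not decide the suggestion in [1] that Borda is optimal on average when voters and alternatives are both uniform in a cube.

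## References

[1] B. Armstrong and N. Mattei. Optimal voting: Beyond a utilitarian view. arXiv:2610.33293, 2026.

[2] J. Apesteguia, M. Ballester and R. Ferrer. On the justice of decision rules. *Review of Economic Studies*, 2011.

[3] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. Procaccia and O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 2015.

[4] Y. Cheng, S. Dughmi and D. Kempe. On the distortion of voting with multiple representative candidates. *AAAI*, 2018.

[5] E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 2018.

[6] V. Gkatzelis, D. Halpern and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020.

[7] E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *JAIR*, 2017.

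[8] E. Anshelevich and W. Zhu. Ordinal approximation for social choice, matching, and facility location problems given candidate positions. *ACM TEAC*, 2021.

[9] C. Coombs. Psychological scaling without a unit of measurement. *Psychological Review*, 1950.

[10] E. Arias-Castro, C. Berenfeld and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.

[11] M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

[12] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

[13] J. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994.

[14] R. Marzke and J. Wheeler. Gravitation as geometry I. In *Gravitation and Relativity*, Benjamin, 1964.

[15] D. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement*, Vol. I. Academic Press, 1971.

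## Appendix A: Proof of Theorem 3(b) and (c)

### A.1 The Reference Triangle

Assume $\beta\ge K\delta$. Let voters 1 and 2 have the largest estimated distance. Let voter 3 maximize the smaller of her estimated distances to them, and relabel so that this is her distance to voter 1. Put $\ell=d_{12}$, $b=d_{13}$ and $e=d_{23}$. Then
$$\ell=1-O(\delta),\qquad b\le e+O(\delta),\qquad e\le\ell+O(\delta).$$

Every voter is within $b+O(\delta)$ of voter 1 or 2. Hence $\beta\le2b+O(\delta)$, so $b\ge\beta/3$. It suffices to prove both parts with $b$ in place of $\beta$. The ratio $\delta/b\le3/K$ may be taken as small as needed. A quantity is *known within $\eta$* if we can compute it with error $O(\eta)$.

In a plane containing the three voters, write $x_1=(0,0)$, $x_2=(\ell,0)$ and $x_3=(\xi,h)$, with $h\ge0$. Here $\xi=(b^2+\ell^2-e^2)/(2\ell)\ge-O(\delta)$. So the angle $\alpha$ at $x_1$ is at most $\pi/2+0.01$. Define
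$$z=\frac{b+e-\ell}2,\qquad \mu=1-\frac{(e-b)^2}{\ell^2},\qquad k=\frac{\mu(b+e)}2 .$$
We have $0\le z\le b$. Since $b-O(\delta)\le\ell-e+b\le2b$, both $\mu$ and $k$ are $\Theta(b)$. Each of $\xi,z,\mu,k$ is known within $\delta$. Heron's formula gives $h^2=\mu z(z+\ell)$, so $h^2$ is known within $b\delta$.

**Lemma 8.** *Take balls about $x_1$ and $x_2$, both with $x_3$ in their interior. Suppose their spheres meet at $P=(x,y)$ and $\bar P=(x,-y)$ in our plane, with $y>0$.*

*(i) If each sphere's nearest point to $x_3$ lies in the other closed ball, then $P$ is a nearest point to $x_3$ outside both open balls.*

*(ii) If each sphere's farthest point from $x_3$ lies outside the other open ball, then $\bar P$ is a farthest point from $x_3$ inside both closed balls.*

*Proof.* An extremal point lies on at least one sphere. If it lies on only one, it is a local extremum on that sphere. It is then that sphere's nearest point in (i), or its farthest point in (ii), which the hypotheses exclude. On the intersection of the spheres, $P$ is nearest to $x_3$ and $\bar P$ is farthest. ∎

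### A.2 Magnifying a Remainder

**Lemma 9.** *There are an absolute $\theta<1$ and a map $\Psi:\mathbb R^2\to\mathbb R$, $\theta$-Lipschitz in the maximum norm, whose values are known within $\delta$, with the following property. From a mark of voter 3 with value $s\in[0.9b,3.1b]$, one can compute two marks of voter 3 with values $v_1,v_2\in[0,6b]$ such that $\Psi(v_1,v_2)=s+O(\delta)$.*

*Proof.* Consider the spheres of radii $b+s$ and $e+s$ about $x_1$ and $x_2$. They meet our plane at $(\xi+(b-e)s/\ell,\ \pm y(s))$, where
$$y(s)^2=\mu(z+s)(z+s+\ell).$$
The distances $\rho_-\le\rho_+$ from $x_3$ to these two points satisfy
$$\rho_\pm(s)^2=(1-\mu)s^2+(y\pm h)^2=s^2+2ks+2h^2\pm2hy. \tag{1}$$

On $I=[b/2,4b]$, the function $y$ is $\Theta(b)$ and is known within $\delta$. Moreover,
$$1-\mu+y'(s)^2=1+\frac{\mu\ell^2}{4(z+s)(z+s+\ell)}\in[1+c,\,C] \tag{2}$$
on $I$, for absolute $c,C>0$. In particular, $\rho_\pm$ are $O(1)$-Lipschitz there.

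The function $y$ is concave on $[0,\infty)$, with $y(0)=h$. Hence $(y-h)/s\ge y'$, and (1) and (2) give $\rho_-^2\ge(1+c)s^2$ on $I$. Also, $\rho_-^2-s^2$ is convex and vanishes at 0. Its derivative is therefore at least $(\rho_-^2-s^2)/s$, which gives
$$\rho_-'\ge\frac12\Big(\frac{\rho_-}s+\frac s{\rho_-}\Big)\ge1+c' \quad\text{on } I, \tag{3}$$
for an absolute $c'>0$.

From the given mark, Lemma 2 produces marks of voters 1 and 2 with values within $2\delta$ of $b+s$ and $e+s$. Among the alternatives that both rank no higher than their marks, take voter 3's favourite. Let $v_1$ be its distance from $x_3$.

The nearest point to $x_3$ on either sphere is at distance $s$ from it, and so lies in the other ball. Lemma 8(i) and A2 give
$$\rho_-(s-3\delta)\le v_1\le\rho_-(s+3\delta)+\delta.$$
Thus $v_1=\rho_-(s)+O(\delta)$.

Fix an absolute $\kappa>0$ so small that $h\le2\kappa b$ has two consequences: $2h^2\le k^2/2$, and the angles at $x_1$ and $x_2$ have cosines at least $0.9$. From our estimate of $h^2$ we can certify one of the following cases.

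*Case 1: $h\ge\kappa b$.* Then $h$ is known within $\delta$, and by (1) so is the function $\rho_-$ on $I$. Put $v_2=v_1$. Let $\Psi(v,v')$ be the point of $I$ at which $\rho_-$ is closest to $v$. By (3), $\Psi$ is a contraction. A search on a grid of mesh $\delta$ evaluates it with error $O(\delta)$.

*Case 2: $h\le2\kappa b$.* Here we know only $h^2$ accurately, so we cancel the term $2hy$ in (1). Among the alternatives that voters 1 and 2 both rank at least as high as their marks, take voter 3's least preferred. Let $v_2$ be its distance from $x_3$.

The farthest point from $x_3$ on the first sphere is at distance at least $\ell+0.9(b+s)>e+s$ from $x_2$. The farthest point on the second is at distance at least $\ell+0.9(e+s)>b+s$ from $x_1$. So Lemma 8(ii) and A2 give $v_2=\rho_+(s)+O(\delta)$.

Let $\Psi(v,v')$ be
$$\sqrt{\tfrac12(v^2+v'^2)+k^2-2h^2}\;-k,$$
clipped to $I$. By (1), $\Psi(\rho_-(s),\rho_+(s))=s$. The quantity $k^2-2h^2$ is $\Theta(b^2)$ and is known within $b\delta$, so $\Psi$ is known within $\delta$.

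The root mean square $\sigma$ of $v,v'$ is 1-Lipschitz in the maximum norm. Where no clipping occurs we have $\sigma=O(b)$, and so
$$\frac{\partial\Psi}{\partial\sigma}=\frac{\sigma}{\sqrt{\sigma^2+k^2-2h^2}}\le\theta<1.$$

In both cases $\rho_\pm\le2b+s$, which gives $v_1,v_2\le6b$. ∎

*Proof of Theorem 3(b).* Move the mark to voter 3. The shift is known within $\delta$, so it suffices to estimate the new value $v$.

Moving along $3\to1\to3$ adds or subtracts $2b$ with error $O(\delta)$. Using marks of values $b+O(\delta)$ and $3b+O(\delta)$ as thresholds, bring the mark to a value $s\in[0.9b,3.1b]$. We obtain an integer $j$ with $|j|=O(1+|v|/b)$ and
$$v=s+2bj+O(|j|\delta).$$
Apply Lemma 9, estimate $v_1$ and $v_2$ recursively, and return the computed value of $\Psi(\hat v_1,\hat v_2)+2bj$. At depth zero, return 0.

Let $E_t$ be the largest error at depth $t$ over marks of voter 3 with values in $[0,6b]$. Then $E_0\le6$ and
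$$E_t\le\theta E_{t-1}+O(\delta).$$
Depth $O(\log(1/\delta))$ gives $E_t=O(\delta)$. The error for $v$ is therefore $O(\delta+\delta|v|/b)=O(\delta/b)$. Storing one estimate for each mark and depth keeps the running time polynomial. ∎

In Case 2 we can now read $s,v_1,v_2$ within $\delta$ for one mark. By (1), $h=(\rho_+^2-\rho_-^2)/(4y)$. So in both cases **the point $x_3=(\xi,h)$ is known within $\delta$**.

### A.3 Measuring Differences

*Proof of Theorem 3(c).* Part (b) suffices if $b$ exceeds a small absolute constant $b_0$. It also suffices if the resulting estimate of $|v'-v|$ exceeds $1/2$. So assume $b\le b_0$ and $|v'-v|\le3/4$.

Move both marks to voter 1, and add the same multiple of $2\ell$ to both, so that $v\in[1.9,4.1]$. This changes their difference by $O(\delta)$. We will construct reference marks at accurately known offsets from $v$.

*One step.* Take a mark of voter 1 with value $u\in[1.5,4.5]$, and an angle $\psi\in[2\pi/3,5\pi/6]$. Put $P=u(\cos\psi,\sin\psi)$ and $w=\|P-x_2\|$. By (b), $u$ and $w$ are known within $\delta/b$.

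Lemma 8(i) applies to the spheres of radii $u$ and $w$. The first sphere's nearest point to $x_3$ lies inside the second ball because $\alpha<\psi$. For the second sphere, note that $w\le u+\ell-c$ for an absolute $c>0$. Its nearest point is therefore within $w-e+b\le u-c+2b<u$ of $x_1$. Both conditions persist in a fixed neighbourhood of $(u,w)$.

In that neighbourhood $P$ is an $O(1)$-Lipschitz function of $(u,w)$, while $\|P-x_3\|-\|P\|$ has gradient $O(b)$ in $P$. Hence
$$M(u,w)=\min\{\|x-x_3\|:\|x-x_1\|\ge u,\ \|x-x_2\|\ge w\}-u$$
is $O(b)$-Lipschitz.

Consider the alternatives that meet three conditions:

- voter 1 ranks them no higher than her mark;
- voter 2 ranks them above a mark of value $6\ell+O(\delta)$, so that (b) applies;
- their estimated distance to voter 2 is at least the estimate of $w$.

Take voter 3's favourite among them. By A2 and the Lipschitz bound, its distance from $x_3$ is
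$$u+M(u,w)+O(\delta+b\cdot\delta/b)=\|P-x_3\|+O(\delta).$$
Move this mark back to voter 1, subtracting $b$. Up to $O(\delta)$, we have shifted the original mark by
$$\|P-x_3\|-u-b=-b\,(1+\cos(\psi-\alpha))+O(b^2). \tag{4}$$
The left side is $O(b)$-Lipschitz in $(u,\psi)$ and 1-Lipschitz in $x_3$. It is therefore known within $\delta$.

*Reference marks.* Starting from $v$, perform ten steps with the same $\psi$. Up to $O(\delta)$, the total shift is a Lipschitz function of $\psi$, and it is known within $\delta$. Since $\sin(\psi-\alpha)\ge0.49$, (4) shows that its range has length at least $2b$ when $b_0$ is small.

Let $\psi$ run over a grid of mesh $\delta$, and also add multiples of $2b$. This gives reference marks whose computed offsets $t$ from $v$ are $O(\delta)$-dense in $[-1,1]$. The true offset of each is $t+O(\delta+\delta|t|/b)$.

Put $X=v'-v$. Since $\delta/b$ is small, there is $\eta=O(\delta+\delta|X|/b)$ such that reference marks with $t>X+\eta$ lie above $v'$, and those with $t<X-\eta$ lie below it. Return the least $t$ whose mark lies above $v'$. The error is $O(\eta+\delta)$. ∎

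## Appendix B: Proof of Theorem 7

Call a placement of the voters and alternatives in $\Omega$ *admissible* if it is consistent with the rankings, and the empirical distribution of its alternatives is within 1-Wasserstein distance $1/\log m$ of a distribution with density in $[1/\Lambda,\Lambda]$. The second condition involves only the alternatives, and the true placement meets it with probability tending to 1. The rule picks any admissible placement and elects that placement's utilitarian optimum. If there is none, it elects arbitrarily.

Suppose that, along a sequence with $m\to\infty$, the true placement is admissible and the loss stays bounded away from zero. Use primes for the placement picked by the rule.

Pass to a subsequence on which the following converge: the pairs (true position, primed position) of voters, both as compact sets and as empirical measures; the same pairs for alternatives; and the winner's pair. Call the two points of a limit pair of alternatives *partners*. Every point of $\Omega$, on either side, has a partner. The winner's primed limit minimizes the primed average distance. We show that its true limit minimizes the true average distance, which is a contradiction.

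**Step 1: distances correspond.** For a limit voter $i$, the true and primed distances to partners are weakly ordered in the same way. Under the limit measure on alternatives, each has a continuous, strictly increasing distribution function on its whole range. Hence $r_i'=f_i(r_i)$ for all partners, where $f_i$ is an increasing homeomorphism between the ranges and $f_i(0)=0$.

A point of $\Omega$ is in the convex hull of a finite set of voters exactly when no point of $\Omega$ is strictly closer to all of them. So partners lie in corresponding hulls. For two voters this gives
$$f_i(t)+f_j(d_{ij}-t)=d'_{ij}\qquad(0\le t\le d_{ij}). \tag{5}$$

Suppose the true limit voters lie on a segment. Then so do the primed ones, and the function $f_i$ of an endpoint voter matches the segments in order. It matches medians with medians, and these are the minimizers of average distance. This settles the collinear case.

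Otherwise, let voters 1 and 2 realize the true diameter, and let voter 3 lie off their line. The primed triangle is also nondegenerate. Write $f=f_1$.

**Step 2: the triangles are similar.** Define the *gains* of a point by $s=d_{12}-r_2$ and $t=d_{13}-r_3$. By (5), a nonnegative gain $s$ or $t$ becomes $f(s)$ or $f(t)$ at a partner. Let $\alpha$ be the angle at $x_1$. At distance $\rho$ from $x_1$ and angle $\vartheta$ from the side $x_1x_2$,
$$s=\rho\cos\vartheta+O(\rho^2),\qquad t=\rho\cos(\alpha-\vartheta)+O(\rho^2). \tag{6}$$
Constants in this appendix may depend on the triangles. The angle $\alpha$ is acute because $d_{12}$ is the diameter. So is $\alpha'$, because points near $x_1$ on the side $x_1x_3$ have positive gain $s$, as do their partners.

Let $T(\rho)$ be the gain $s$ at distance $\rho$ along that side. Let $F(s)$ be the least distance from $x_1$ at which both gains are at least $s$. It is defined exactly for $s\le s^*=(d_{12}+d_{13}-d_{23})/2$. On $[0,s^*]$ it is convex and strictly increasing, and it is smooth near 0. Put $S=F^{-1}$.

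By (6), $T$ and $S$ have derivatives $\cos\alpha$ and $\cos(\alpha/2)$ at 0. The map $f$ conjugates them to their primed versions, and sends $s^*$ to its primed version. Comparing iterates $T^k(\rho)$ and $S^l(\rho)$ as $k,l\to\infty$ gives
$$\frac{\log\cos\alpha}{\log\cos(\alpha/2)}=\frac{\log\cos\alpha'}{\log\cos(\alpha'/2)}.$$
With $q=-\log\cos(\alpha/2)$, the left side is $-\log(2e^{-2q}-1)/q$. Its numerator is strictly convex and vanishes at 0, so the ratio is strictly increasing. Thus $\alpha=\alpha'$.

The same holds at $x_2$. After applying a similarity to the primed placement, the two triangles coincide.

**Step 3: $f$ is the identity.** The fixed points of $f$ in $[0,s^*]$ form a closed set containing $0$ and every $S^k(s^*)$. Call its complementary intervals *gaps*. The *ratio* of a gap is its right endpoint divided by its left. Since $f$ commutes with $S$, the map $S$ sends gaps to gaps.

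Suppose there is a gap. In logarithmic coordinates, $S$ has derivative $1+O(\rho)$ near $\rho=0$, and its orbits decay geometrically. So the iterates of the gap have ratios bounded away from 1. The upper limit of the ratios of gaps approaching 0 is thus greater than 1. It is at most $1/\cos(\alpha/2)$, because the points $S^k(s^*)$ are fixed. Write it as $1/\cos\vartheta$, with $0<\vartheta\le\alpha/2$.

Take gaps $(\rho_0,\rho)$ with $\rho\to0$ and ratios tending to this limit. Consider the arc $r_1=\rho$ inside the triangle. Partners of its points lie on the same arc, and each gain is strictly monotone along it. Hence on this arc $f(s)=s$ if and only if $f(t)=t$.

As $s$ runs through $(\rho_0,\rho)$, the gain $t$ therefore runs through an interval without fixed points. By (6), the ratio of this interval tends to
$$\frac{\cos(\alpha-\vartheta)}{\cos\alpha}>\frac1{\cos\vartheta}.$$
This contradicts the choice of $\vartheta$. So $f$ is the identity on $[0,s^*]$. Likewise $f_2$ is the identity on $[0,d_{12}-s^*]$. By (5), $f$ is the identity on $[0,d_{12}]$.

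**Step 4: all voters.** Since $d_{1i}\le d_{12}$, (5) shows that every $f_i$ is the identity on $[0,d_{1i}]$. For any $i$ and $j$ we have $d_{ij}\le d_{1i}+d_{1j}$. So there is $t\in[0,d_{ij}]$ with $t\le d_{1i}$ and $d_{ij}-t\le d_{1j}$. Evaluating (5) there gives $d'_{ij}=d_{ij}$. Applying (5) again shows that $f_i$ is the identity on $[0,d_{ij}]$.

No point of the voters' convex hull is farther from $x_i$ than $\max_jd_{ij}$. Partners in the two hulls therefore have equal distances to every voter. On each side, all minimizers of average distance lie in the hull. The winner's true limit is thus a minimizer, which is the required contradiction. ∎
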